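# Entropy Numbers of Regularized Linear Models by Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Smola, Shawe-Taylor, Schölkopf and Williamson bounded the entropy numbers of regularized linear models by the spectrum of the design matrix. Their proof quotes Schütt's theorem, with constants taken from a separate manuscript. We give a short, self-contained proof which obtains the required nets by rounding coordinates and counting. It yields the stated constant 1.96 for weight decay and regularization networks. For sparsity regularization it lowers the constant from 18.48 to 15.68 and replaces the dimension in the last factor by the rank of the design matrix.

## 1 INTRODUCTION

The capacity of a linear model on a sample can be much smaller than the number of its basis functions suggests. The main result of Smola, Shawe-Taylor, Schölkopf and Williamson [9, Proposition 4] makes this precise for three common regularizers.

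Their proof factorizes the design matrix and leaves the work to Schütt's estimates [8] for the identities $\ell_2\to\ell_\infty$ and $\ell_1\to\ell_2$. The numerical constants are quoted from a typescript of Williamson, Smola and Schölkopf, whose published work on such constants is [10]. A self-contained proof of Schütt's theorem, with unspecified constants, is given by Kossaczká and Vybíral [2]. Its upper bounds combine the volumes of $\ell_p$ balls, a packing argument, sparse approximation and interpolation.

In this paper we keep the factorization and replace everything beneath it by two rounding rules. The first rounds a vector to the better of two mirror-image grids. The second rounds each coefficient at random, with a mesh adapted to that coefficient. No result on entropy numbers is assumed.

## 2 REGULARIZED LINEAR MODELS

Let $f=\sum_{j=1}^n\alpha_jf_j$, and let $X=\{x_1,\dots,x_m\}$ be a sample. The values of $f$ on $X$ form the vector $F\alpha$, where $F_{ij}:=f_j(x_i)$ is the design matrix. Each regularizer determines an evaluation operator.

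**Example 1 (Weight Decay)** *A bound on $\|\alpha\|_2$ leads to $S_X^{(1)}:=F:\ell_2^n\to\ell_\infty^m$.*

**Example 2 (Sparsity Regularization)** *A bound on $\|\alpha\|_1$ leads to $S_X^{(2)}:=F:\ell_1^n\to\ell_\infty^m$.*

**Example 3 (Regularization Networks)** *A bound on $\alpha^\top Q\alpha$, with $Q$ positive definite, leads to $S_X^{(3)}:=FQ^{-1/2}:\ell_2^n\to\ell_\infty^m$.*

Write $U_p^d$ for the unit ball of $\ell_p^d$. An *$\epsilon$-net* of a set $K$ in a normed space is a subset of that space which comes within distance $\epsilon$ of every point of $K$. As in [1], the dyadic entropy number $e_l(T)$ is the infimum of those $\epsilon$ for which the image of the unit ball under $T$ has an $\epsilon$-net of at most $2^{l-1}$ points. We write $\log$ for the binary logarithm and put

$$\phi(l,d):=\bigl(l^{-1}\log(1+d/l)\bigr)^{1/2}.$$

## 3 THE BASIC PROBLEMS

Two obstacles determine the choice of rounding rules.

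The first is the constant. We have to cover $U_2^m$ by $2^{l-1}$ cubes of half-side $\epsilon=1.96\,\phi(l,m)$, and rounding to the nearest point of $2\epsilon\mathbb Z^m$ does not achieve this. It uses at least $2^k\binom mk$ cubes for every integer $0\le k<\epsilon^{-2}$, which for large $l=m$ is more than $2^{1.08m}$. The factor $2^k$ pays for the signs of the large coordinates. By moving the grid off centre and also allowing its mirror image, we will pay for only one sign.

The second is the dimension. The sparsity bound in [9] is stated in terms of the sample size $m$. However, its proof passes through the identity $\ell_1^n\to\ell_2^n$ and so produces $n$ in the last factor. For an overcomplete dictionary this is weaker than the statement. We will cover the relevant projection of $U_1^n$ directly, which gives both versions at once.

## 4 ENTROPY NUMBERS BY ROUNDING

The first rule chooses between two shifted quantizers. It may be viewed as a two-point form of dithering [11].

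**Proposition 1 (Two grids)** *Let $\epsilon>0$, $s:=(\sqrt3-1)\epsilon$ and $k:=\lfloor 1/(2s^2)\rfloor$. Then $U_2^m$ has an $\epsilon$-net in $\ell_\infty^m$ of at most $2\binom{m+k}{k}$ points.*

**Proof** The interval $[-s,\sqrt3s]$ has length $2\epsilon$. Tile the line with its translates, giving each endpoint to the interval nearer the origin. From left to right, label the intervals

$$\dots,\ 5,\ 3,\ 1,\ 0,\ 2,\ 4,\ 6,\ \dots,$$

where $0$ is the label of $[-s,\sqrt3s]$. Let $\nu(t)$ be the label of the interval containing $t$. We claim that

$$\nu(t)+\nu(-t)\le t^2/s^2. \tag{1}$$

The distances $d_j$ from the origin to the intervals $j\ge1$ are given by $d_1=s$, $d_2=\sqrt3s$ and $d_{j+2}=d_j+2\epsilon$. Since $d_{j+2}^2\ge d_j^2+4s^2$, we have $d_j^2\ge(2j-1)s^2$. If $|t|\le d_1$, both labels in (1) are zero. If $d_j<|t|\le d_{j+1}$, they are $j$ and $j-1$. This proves (1).

Now sum (1) over the coordinates of $y\in U_2^m$. One of $y$ and $-y$ has labels adding up to at most $k$. There are $\binom{m+k}{k}$ such label vectors, and each specifies a cube of side $2\epsilon$. The centres of these cubes and their negatives form the net. ∎

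The constant 1.96 now follows by estimating the binomial coefficient.

**Proposition 2 (The Euclidean ball)** *For all $l,m\ge1$, the ball $U_2^m$ has a $1.96\,\phi(l,m)$-net in $\ell_\infty^m$ of at most $2^{l-1}$ points.*

**Proof** For $l=1$ the origin suffices. For $l\ge2$ apply Proposition 1 with $\epsilon=1.96\,\phi(l,m)$. Since $2(\sqrt3-1)^2\,1.96^2>4.11$, we have

$$(1+m/l)^{4.11k}\le2^l. \tag{2}$$

We show that (2) implies $\binom{m+k}{k}\le2^{l-2}$. This is clear for $k=0$. We may assume $1\le k\le m$: if $m<k$, then $(1+k/l)^m\le(1+m/l)^k$ by Bernoulli's inequality, so exchanging $m$ and $k$ preserves (2).

Put $u:=m/l$ and $t:=l/k$. The function $(1+u)^{7/3}/u$ has its minimum $4.9207\ldots$ at $u=3/4$, and $t\,2^{-0.432t}$ has maximum $1/(0.432\,e\ln2)=1.2285\ldots$. By (2), $(1+u)^{4.11}\le2^t$, so

$$4.92\,u<(1+u)^{7/3}\le2^{0.568t}\qquad\text{and}\qquad t<1.23\cdot2^{0.432t}.$$

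Multiplying gives $4ut<2^t$, that is,

$$(4m/k)^k<2^l. \tag{3}$$

- If $k=1$, then (3) says $m<2^{l-2}$, so $m+1\le2^{l-2}$.
- If $m\le2k$, then (3) gives $l>m+k$, because $2^{1+v}\le4v$ on $[1,2]$ by convexity. Hence $\binom{m+k}k\le2^{m+k-1}\le2^{l-2}$.
- If $m>2k$ and $k\ge2$, then
$$\binom{m+k}{k}=\prod_{i=1}^k\frac{m+i}{i}\le\Bigl(\frac m{2k}\Bigr)^k\binom{3k}{k}\le\frac14\Bigl(\frac{4m}k\Bigr)^k<2^{l-2}.$$
Here $\binom{3k}k\le8^k/4$, since $\binom62=15$ and successive terms have ratio $3\frac{(3k+1)(3k+2)}{(2k+1)(2k+2)}<\frac{27}4$. ∎

The second rule combines randomized rounding [6] with the variance computation of Maurey's empirical method [5]. Random rounding with column-dependent meshes was used to build nets by Livshyts [3]. Counting lattice points by a generating function is also classical; see [4].

**Proposition 3 (Projections of the $\ell_1$ ball)** *Let $W$ be an $r\times n$ matrix with orthonormal rows. For all $l\ge1$, the set $WU_1^n$ has an $8\,\phi(l,r)$-net in $\ell_2^r$ of at most $2^{l-1}$ points.*

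**Proof** Let $w_j$ be the columns of $W$ and $p_j:=\|w_j\|_2^2$. After discarding zero columns, $0<p_j\le1$ and $\sum_jp_j=r$. Put $\epsilon:=8\,\phi(l,r)$ and $h:=\epsilon^2/2$. Since $\log(1+1/l)\ge1/l$, we have $\epsilon\ge8/l$. Thus the origin suffices for $l\le8$, and we assume $l>8$.

Given $\alpha\in U_1^n$, round each $p_j\alpha_j/h$ independently up or down to an integer $z_j$, preserving the mean. Then $\operatorname{Var}z_j\le\mathbb E|z_j|=p_j|\alpha_j|/h$. The point $y(z):=h\sum_jz_jw_j/p_j$ has mean $W\alpha$, and

$$\mathbb E\|y(z)-W\alpha\|_2^2=h^2\sum_j\frac{\operatorname{Var}z_j}{p_j}\le h,\qquad\mathbb E\sum_j\frac{|z_j|}{p_j}\le\frac1h.$$

Some outcome therefore satisfies $h^{-1}\|y(z)-W\alpha\|_2^2+h\sum_j|z_j|/p_j\le2$. So the points $y(z)$ with $z$ integral and $\sum_j|z_j|/p_j\le2/h$ form an $\epsilon$-net.

To count them, set $b:=(1+r/l)^8$. Then $b^{2/h}=2^{l/2}$, and Bernoulli's inequality gives $b^{1/p_j}-1\ge8r/(lp_j)$. The number of points is at most

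$$\sum_{z\in\mathbb Z^n}b^{\,2/h-\sum_j|z_j|/p_j}=2^{l/2}\prod_j\Bigl(1+\frac2{b^{1/p_j}-1}\Bigr)\le2^{l/2}\exp\Bigl(\sum_j\frac{lp_j}{4r}\Bigr)=2^{l/2}e^{l/4}.$$

This is less than $2^{7l/8}\le2^{l-1}$. ∎

## 5 THE MAIN RESULT

The theorem of [9] follows by applying these nets in succession.

**Proposition 4** *Let $A:=F$ in Examples 1 and 2, and $A:=FQ^{-1/2}$ in Example 3. Let $r\le\min(m,n)$ be the rank of $A$. Let $\Sigma:\ell_2^m\to\ell_2^m$ be the diagonal operator whose entries are the square roots of the eigenvalues of $AA^\top$, in decreasing order. The following hold for positive integers $l,l_1,l_2,l_3$.*

1. *For weight decay, if $l_1+l_2\le l+1$, then*
$$e_l(S_X^{(1)})\le1.96\,\phi(l_1,m)\,e_{l_2}(\Sigma). \tag{4}$$
2. *For sparsity regularization, if $l_1+l_2+l_3\le l+2$, then*
$$e_l(S_X^{(2)})\le15.68\,\phi(l_1,m)\,e_{l_2}(\Sigma)\,\phi(l_3,r). \tag{5}$$
3. *For regularization networks, if $l_1+l_2\le l+1$, then*
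$$e_l(S_X^{(3)})\le1.96\,\phi(l_1,m)\,e_{l_2}(\Sigma). \tag{6}$$

**Proof** Assume $A\ne0$. Deleting the zero rows and columns of $\Sigma$ does not change its entropy numbers, since nets can be projected orthogonally onto its range. The singular value decomposition then reads $A=V\Sigma W$, where $V$ has $r$ orthonormal columns and $W$ has $r$ orthonormal rows.

Choose $\epsilon_i$-nets $C_i$ of at most $2^{l_i-1}$ points as follows.

- $C_1$ is the net of Proposition 2, with $\epsilon_1=1.96\,\phi(l_1,m)$.
- $C_2$ is a net of $\Sigma U_2^r$ in $\ell_2^r$, with any $\epsilon_2>e_{l_2}(\Sigma)$.
- In Example 2, $C_3$ is the net of Proposition 3, with $\epsilon_3=8\,\phi(l_3,r)$. In Examples 1 and 3 take $C_3=\{0\}$ and $\epsilon_3=l_3=1$.

For $\alpha$ in the unit ball of the domain we can write, in turn,

$$W\alpha=c_3+\epsilon_3u,\qquad\Sigma u=c_2+\epsilon_2v,\qquad Vv=c_1+\epsilon_1w,$$

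with $c_i\in C_i$, $u,v\in U_2^r$ and $w\in U_\infty^m$. Hence

$$\bigl\|A\alpha-(V\Sigma c_3+\epsilon_3Vc_2+\epsilon_2\epsilon_3c_1)\bigr\|_\infty\le\epsilon_1\epsilon_2\epsilon_3.$$

There are at most $2^{l_1+l_2+l_3-3}\le2^{l-1}$ triples $(c_1,c_2,c_3)$. Let $\epsilon_2$ decrease to $e_{l_2}(\Sigma)$, and note that $8\cdot1.96=15.68$. ∎

Bounds (4) and (6) are inequalities (13) and (15) of [9]. Bound (5) implies inequality (14) there, whether its last factor is read with $m$ or with $n$.

Three details of the printed text of [9] need comment.

- The index conditions appear there with $\ge$. This is a misprint, since letting $l_1\to\infty$ would force $e_l(S_X)=0$. The case of equality is included above.
- The entries of $\Sigma$ are the singular values of $A$, as in the proof in [9]. The statement there calls them eigenvalues of $AA^\top$, which is ruled out by rescaling $A$.
- We have used the standard definition of $e_l$, with unrestricted centres, on which the results quoted in [9] rest. The wording in [9] takes centres from the set and prints $2^{l+1}$ for $2^{l-1}$. The exponent is immaterial here, as changing it multiplies the permitted sizes of $C_2$ and of the final net by the same factor 4.

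## 6 DISCUSSION

The factorization is that of [9], and composing nets is the usual proof that entropy numbers are submultiplicative [1]. The simplification lies in the nets. The route through Schütt's theorem, as presented in [2], needs volume and Gamma function estimates, different coverings for small, intermediate and large $l$, and an interpolation step. Explicit constants require further work. Here each net comes from one rounding rule which serves in all three ranges. The geometry reduces to the scalar inequality (1) and one variance computation, and the constants can be checked by hand.

Proposition 3 also supplies a step that the identity estimates do not, namely the independence of the last factor in (5) from the number of basis functions. Reis [7] recently obtained bounds of the same shape for sections of the $\ell_1$ ball, using Gordon's escape theorem and Carl's inequality. For the projections needed here, rounding is enough.

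We have proved only the estimates that the main result requires. Schütt's theorem also covers other exponents, gives lower bounds, and describes the exponential decay for $l\gg m$. Likewise, we obtain the constant 1.96 of the main result of [9], and make no claim about the value 1.86 quoted there for the identity operator.
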